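# Sharp efficiency limits of weighted composite quantile regression for heteroscedastic data

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted composite quantile regression (WCQR) suits distributed data because it applies the same $K$ quantile levels and weights to every observation. We determine how well such a rule can cope with heteroscedasticity. The errors are $\sigma(x)z$, where $1\le\sigma(x)\le R$, the density of $z$ is smooth, symmetric and unimodal (normal, $t$ or logistic, for example), and the $p$ covariates are bounded and centred given $\sigma(x)$. Asymptotic efficiency is measured in the worst contrast, against an oracle that knows $\sigma(\cdot)$. When the levels and signed weights are tuned to the model, the worst-case efficiency is of order
$$R^{-3^{K-2}/(2\cdot3^{K-2}-1)}\quad(2\le K\le p+1),\qquad R^{-1/2}\quad(K\ge p+2).$$
The constants depend only on the density of $z$. Nonnegative weights give only the order $R^{-1}$, and $K$ equally spaced levels give at most the order $\sqrt K/R$. We also find the exact order for symmetric composites and show that the multi-round smoothed estimator attains these bounds.

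**Keywords** Composite quantile regression · Heteroscedasticity · Kantorovich inequality · Multiple rounds · Negative weights · Relative efficiency

## 1 Introduction

Data stored on many machines seldom have a common noise level, and methods for such data must work from short summaries. Composite quantile regression (CQR; Zou and Yuan 2008) is a natural candidate, since it needs no moments and pools several quantile levels. Building on Chen et al. (2019), Di and Wang (2022) computed CQR and its weighted version by a few rounds of smoothed updates. They allow negative weights, and heteroscedasticity is one of their motivations. In their Table 3 with 50 machines, weighting barely changes the root mean square error under homoscedastic normal errors (0.0377 against 0.0374). Under heteroscedastic normal errors it lowers it from 0.0152 to 0.0138. Thus weights attached to quantile levels can partly replace weights attached to observations. We ask how far this effect can go.

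For errors independent of the covariates, the choice of weights is well understood (Bradic et al. 2011; Jiang et al. 2012; Zhao and Xiao 2014). Feng et al. (2024) found the best convex loss, and Tu et al. (2026) related negative weights to non-monotone rank scores. Under heteroscedasticity, efficiency is usually recovered by estimating the scale or conditional density as a function of the covariates (Newey and Powell 1990; Koenker and Zhao 1994). Without such a fit, the classical guarantee is the Kantorovich inequality (Tukey 1948; Watson 1967). If the scales vary by a factor $R$, least squares retains the fraction $4R^2/(1+R^2)^2$ of the efficiency of weighted least squares. The same inequality gives the order $R^{-1}$ for median regression.

The closest recent work concerns estimation with unknown variances; see Liang and Yuan (2020), Compton and Valiant (2024), Han et al. (2026) and Compton and Schramm (2026). These papers obtain nearly optimal rates in the sample size with unrestricted procedures. We borrow two devices from them: mixtures of two scales as hard cases, and the balance statistic of Compton and Valiant, which compares counts just left and just right of a candidate centre. The ceiling $R^{-1/2}$ below is a short two-scale calculation of their kind, and we claim no novelty for it alone. Our subject is what can be done with a given number of levels, which to our knowledge has not been determined.

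Under the conditions of Sect. 2, we make three contributions.

(1) We find the order of the worst-case efficiency of optimally tuned WCQR for every $K$, $p$ and $R\ge2$. For $K\le p+1$, the exponents of $1/R$ for $K=1,2,3,4,5,\dots$ are $1,1,3/5,9/17,27/53,\dots$. At $K=p+2$ the exponent drops to $1/2$ and stays there. Matrix weights cannot improve these orders.

(2) We obtain the corresponding result for symmetric composites. For $K\le2p$, an explicit rule attains the optimal order using only the range of the scales. It puts a large positive weight on the median and negative weights on all other levels.

(3) We show that both negative weights and well-placed levels are needed. With five equally spaced levels, as in the simulations of Di and Wang, no weights improve on the order $R^{-1}$ of the median. Equally spaced levels cannot reach the order $R^{-1/2}$ unless $K\gtrsim R$, whereas $\min\{p+2,\log_3\log R\}$ well-placed levels are enough.

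Section 2 derives the limiting law of the multi-round estimator. Section 3 gives the construction and the efficiency bounds, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Multi-round smoothed WCQR under heteroscedasticity

### 2.1 Model and estimator

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(x,y)$, stored on $m$ machines of size $n=N/m$, where
$$y=x^T\beta+\epsilon,\qquad \epsilon=\sigma(x)z.$$
Here $x\in\mathbb R^p$, and $z$ is independent of $x$ with density $g$. Write $g_s(u)=g(u/s)/s$. Let $F$ and $f$ be the marginal distribution function and density of $\epsilon$.

A *composite* consists of levels $0<\tau_1<\dots<\tau_K<1$ and real weights $\omega_1,\dots,\omega_K$. Its *knots* are $b_k=F^{-1}(\tau_k)$, and its *score* is
$$\psi(u)=\sum_{k=1}^K\omega_k\big(I\{u>b_k\}+\tau_k-1\big).\tag{1}$$
Up to their values at the knots, the scores are exactly the step functions with $\int\psi f=0$. The composite is *symmetric* if $\tau_{K+1-k}=1-\tau_k$ and $\omega_{K+1-k}=\omega_k$. For even $f$, its score is then odd.

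Let $H$ be the standard normal distribution function, $G(u)=H(u)+uH'(u)$, and $h$ a bandwidth. Given current values $(\tilde b,\tilde\beta)$, put $r_{ik}=(y_i-\tilde b_k-x_i^T\tilde\beta)/h$. One round of Algorithm 2 of Di and Wang (2022), with a common bandwidth, is
$$\begin{aligned}
\hat\beta&=\tilde\beta+W^{-1}\frac1N\sum_{i,k}\omega_kx_i\{G(r_{ik})+\tau_k-1\},& W&=\frac1{Nh}\sum_{i,k}\omega_kx_ix_i^TH'(r_{ik}),\\
\hat b_k&=\tilde b_k+V_k^{-1}\frac1N\sum_i\{G(r_{ik})+\tau_k-1\},& V_k&=\frac1{Nh}\sum_iH'(r_{ik}).
\end{aligned}\tag{2}$$
Each machine sends its part of these sums. We write $\hat\beta^{(q)}$ for the slope after $q$ rounds.

### 2.2 Asymptotic theories

We use the following conditions.

**(C1)** The density $g$ is even, positive, and nonincreasing on $[0,\infty)$. It has a bounded continuous second derivative with $g''(0)<0$. Moreover, $\int(1+u^2)g'(u)^2/g(u)\,du<\infty$ and $\sup_u|g'(u)|/g(u/2)<\infty$.

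**(C2)** The vector $x$ is bounded, $E(xx^T)$ is nonsingular, and $1\le\sigma(x)\le R$.

**(C3)** $E\{x\mid\sigma(x)\}=0$.

Condition (C1) holds for the normal, logistic and all $t$ densities. The lower limit 1 in (C2) only fixes the unit of measurement. Condition (C3) holds when $x$ is symmetric about zero and $\sigma$ is even. It makes the slope equation unbiased for every composite.

Define
$$A(s)=\sum_k\omega_kg_s(b_k)=-\int\psi g_s',\qquad B(s)=\int\psi^2g_s,$$
$$Q=E\{xx^TA(\sigma(x))\},\qquad S=E\{xx^TB(\sigma(x))\}.$$

**Proposition 1** *Fix a model satisfying (C1)–(C3) and a composite with nonsingular $Q$. Suppose that, for some $0<\eta\le1/4$, the initial error is $O_P(N^{-\eta})$ and the nonrandom bandwidth satisfies $N^{\eta-1/2}\le h\le N^{-\eta}$. Then, for every fixed $q\ge1/(2\eta)$,*
$$\hat\beta^{(q)}-\beta=Q^{-1}\frac1N\sum_{i=1}^Nx_i\psi(\epsilon_i)+o_P(N^{-1/2}),$$
*and hence $\sqrt N(\hat\beta^{(q)}-\beta)\Rightarrow N(0,Q^{-1}SQ^{-1})$. Condition (C3) can be dropped if the composite is symmetric and the intercepts are held at $b_1,\dots,b_K$.*

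**Remark 1** If $n\ge N^a$ for some $a>0$, one may take $h\asymp n^{-1/3}$ and start from the median regression and its residual quantiles on one machine. The covariance reduces to that in Theorem 3 of Di and Wang (2022) when each $b_k$ is also a conditional quantile. This generally fails under scale heteroscedasticity, so we prove the sandwich form directly.

An oracle that knows $g$ and $\sigma(\cdot)$ has Fisher information
$$J=I_gE\{xx^T\sigma(x)^{-2}\},\qquad I_g=\int g'^2/g.$$
The efficiency of a composite is
$$\operatorname{eff}(\psi)=\min_{v\ne0}\frac{v^TJ^{-1}v}{v^TQ^{-1}SQ^{-1}v}=\max\{e:\ QS^{-1}Q\succeq eJ\},\tag{3}$$
with value zero if $Q$ is singular. Rescaling the weights does not change it.

## 3 Efficiency limits

From now on, $c$ and $C$ denote positive constants that depend only on $g$. Our object is
$$\mathcal E_{K,p}(R)=\inf_{\text{models}}\ \sup_{\text{composites}}\ \operatorname{eff}(\psi).\tag{4}$$
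The infimum is over all laws of $x$ and scale functions satisfying (C2) and (C3). The supremum is over all composites with at most $K$ levels. Since the composite is chosen after the model, an upper bound on (4) also covers rules that estimate fixed optimal levels and weights without changing the limiting law.

### 3.1 The proposed levels and weights

Take widths $t_1,\dots,t_L>0$ and numbers $w_j>0$ with $\sum_jw_j\le1$. Put $d_j=w_j(Rt_j)^{-1/2}$ and
$$\psi(u)=\frac{\operatorname{sgn}(u)}R+\sum_{j=1}^Ld_jI\{0<u\le t_j\}-\sum_{j=1}^Ld_j'I\{-t_j<u\le0\}.\tag{5}$$
We use two choices of $d_j'$.

**S1 (symmetric).** Take $d_j'=d_j$. The score is odd and has at most $2L+1$ knots.

**S2 (economical).** Let $P_j=P(0<\epsilon\le t_j)$, and let $j^*$ maximize $P_j/\sqrt{t_j}$. Take $d'_{j^*}=\sum_jd_jP_j/P_{j^*}$ and all other $d_j'=0$. Then $\int\psi f=0$, and there are at most $L+2$ knots.

For $L=0$, both choices give median regression, with one knot. In every case the weights sum to $2/R$, so they can be normalized to sum to one.

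To choose the widths, set
$$M=R^{1/(4\cdot3^L-2)},\qquad s_j=M^{2\cdot3^j-2},\qquad u_{j+1}=(Ms_j)^2,\qquad j=0,\dots,L.\tag{6}$$
Then $s_0=1$, $u_{L+1}=R$, and $s_j=Mu_j^{3/2}$ for $j\ge1$. The explicit rule is
$$t_j=4^ju_j,\qquad w_j=2^{-j},\qquad j=1,\dots,L.\tag{7}$$
For example, $L=1$ gives the three-level score
$$\psi(u)=\operatorname{sgn}(u)\Big[R^{-1}+\tfrac14R^{-3/5}I\{|u|\le4R^{1/5}\}\Big].$$

### 3.2 Main results

For integers $L\ge0$ and $p\ge1$, define
$$\gamma(L,p)=\begin{cases}\dfrac{3^L}{2\cdot3^L-1},&L<p,\\[2mm] \dfrac12,&L\ge p.\end{cases}$$

**Theorem 1** *Assume (C1). For all $K\ge1$, $p\ge1$ and $R\ge2$, with $L=\max(K-2,0)$,*
$$cR^{-\gamma(L,p)}\le\mathcal E_{K,p}(R)\le CR^{-\gamma(L,p)}.$$
*The lower bound is attained by S2. Its widths are given by (7) when $L<p$, and are tuned to the model when $L\ge p$.*

**Theorem 2** *Assume (C1), and restrict (4) to symmetric composites. Then the bounds of Theorem 1 hold with $L=\lfloor(K-1)/2\rfloor$. The lower bound is attained by S1 and does not require (C3).*

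**Table 1** Exponent of $1/R$ in the worst-case efficiency when $p\ge K-1$

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| All composites | 1 | 1 | 3/5 | 9/17 | 27/53 | 81/161 |
| Symmetric composites | 1 | 1 | 3/5 | 3/5 | 9/17 | 9/17 |

For $L<p$ we have $R^{-\gamma(L,p)}=R^{-1/2}\exp\{-\log R/(4\cdot3^L-2)\}$. Since the constants in Theorem 1 are uniform, this gives the number of levels needed.

**Corollary 1** *Assume (C1) and let $R\to\infty$, with $K$ and $p$ allowed to vary. Then $R^{1/2}\mathcal E_{K,p}(R)$ stays bounded away from zero if and only if, for some constant $D$, eventually*
$$K\ge\min\{p+2,\ \log_3\log R-D\}.$$

**Remark 2** The rule S1 with (7) can be run knowing only the interval $[1,R]$. Hold the intercepts at $0,\pm t_1,\dots,\pm t_L$ in (2). Symmetry gives $\sum_k\omega_k(\tau_k-1)=-\sum_k\omega_k/2$, so the unknown levels drop out. Proposition 1 then applies without (C3).

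**Remark 3** The upper bound in Theorem 1 persists if the $\omega_k$ in the estimating function $x\psi(\epsilon)$ are replaced by arbitrary $p\times p$ matrices. Sending a separate Hessian for every level therefore cannot improve the order.

The next result treats the two customary restrictions on a composite.

**Theorem 3** *Assume (C1) and let $R\ge2$.*

*(i) If (4) is restricted to nonnegative weights, its value lies between $c/R$ and $C/R$ for all $K$ and $p$.*

*(ii) Fix the levels in advance, and let $\Delta=\min_{0\le k\le K}(\tau_{k+1}-\tau_k)$, where $\tau_0=0$ and $\tau_{K+1}=1$. For every $p$ there is a model satisfying (C2) and (C3) in which all real weights have efficiency at most $C/(R\sqrt\Delta)$. For $\tau_k=k/(K+1)$, this bound is $C\sqrt{K+1}/R$.*

**Remark 4** The exponents come from a covering problem. To come within a factor $M$ of the ceiling $R^{-1/2}$ at noise scale $s$, a composite needs a knot whose modulus lies roughly between $(s/M)^{2/3}$ and $(Ms)^2$. Different coefficients can depend on different scales, so these windows must all be met. Their logarithmic endpoints grow by a factor of three. Two further knots are used up: one marks the centre, and one makes the score have mean zero.

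## 4 Discussion

We have found the exact order of the best worst-case efficiency of WCQR under bounded scale heteroscedasticity. A few well-placed negative weights change the order, while nonnegative weights and a fixed grid of levels do not. The construction S1 fits into the existing multi-round algorithm without larger messages.

The bounds concern limiting covariances, with $N\to\infty$ for a fixed model, and weights that do not depend on $x$. A correctly fitted scale function can do better. We have not determined the leading constants. The base 3 comes from the quadratic behaviour of $g$ at its mode, and skewed errors remain to be studied.

## Appendix: Proofs

Condition (C1) implies that $g$ is Lipschitz and that
$$|g'(u)|\le C|u|,\qquad g(0)-g(u)\ge c\min(u^2,1),\qquad \int|g_s'|=2g(0)/s.$$
We abbreviate $\sigma(x)$ to $\sigma$.

### A.1 Proof of Proposition 1

Suppose that $\delta=\tilde\beta-\beta$ and $\tilde b-b$ are $O_P(N^{-\eta})$.

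The functions $G$ and $H'$ have bounded variation. Their compositions with affine functions of $(x,\epsilon)$ therefore have polynomial uniform covering numbers (Nolan and Pollard 1987, Lemma 22). These classes, multiplied by bounded functions of $x$, are Donsker. Hence the two averaged scores in (2) are within $O_P(N^{-1/2})$ of their population versions. The quantities $W$ and $V_k$ are within $O_P(N^{-1/2}h^{-1})=O_P(N^{-\eta})$ of theirs.

Let
$$\mu_s(u)=E\,G\{(sz-u)/h\}=\int G'(v)P(sz>u+hv)\,dv.$$
We have $\int G'=1$ and $\int(1+|v|)|G'(v)|\,dv<\infty$. Thus, uniformly in $s\in[1,R]$, each of
$$\mu_s(u)-P(sz>b_k),\qquad \mu_s'(u)+g_s(b_k),\qquad h^{-1}E\,H'\{(sz-u)/h\}-g_s(b_k)$$
is $O(|u-b_k|+h)$. It follows that $W=Q+O_P(N^{-\eta})$, that $V_k\to f(b_k)>0$ in probability, and that $\hat b-b=O_P(N^{-\eta})$.

The population slope score is
$$E\Big[x\sum_k\omega_k\{\mu_\sigma(\tilde b_k+x^T\delta)+\tau_k-1\}\Big],$$
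with $\tilde b$ and $\delta$ held fixed. It vanishes at $\delta=0$ by (C3). For a symmetric composite with $\tilde b=b$, it vanishes without (C3), because $G-1/2$ is odd. In both cases it equals $-Q\delta+O_P(N^{-\eta}\|\delta\|)$.

The smoothed summand tends to $x\psi(\epsilon)$ in $L_2$. By asymptotic equicontinuity (van der Vaart 1998, Lemma 19.24), the centred slope score is $P_N+o_P(N^{-1/2})$, where $P_N=N^{-1}\sum_ix_i\psi(\epsilon_i)$. Consequently,
$$\hat\beta-\beta=Q^{-1}P_N+O_P(N^{-\eta}\|\delta\|)+o_P(N^{-1/2}).$$
By induction, the remainder after $q$ rounds is $O_P(N^{-(q+1)\eta})+o_P(N^{-1/2})$. The central limit theorem finishes the proof. ∎

### A.2 Lower bounds on the efficiency

Put $\rho(s,t)=\min(st^{-1/2},\,t^{3/2}/s)$.

**Lemma 1** *Under (C1) and (C2), both S1 and S2 satisfy*
$$QS^{-1}Q\succeq cR^{-1/2}E\{xx^T\sigma^{-2}\Gamma(\sigma)\},\qquad \Gamma(s)=sR^{-1/2}+\sum_jw_j\rho(s,t_j).$$

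*Proof* Both choices satisfy $d_j'\ge0$ and $\sum_jd_j'(Rt_j)^{1/2}\le1$. For S2 this follows from
$$d'_{j^*}(Rt_{j^*})^{1/2}=\sum_jw_j\frac{P_j/\sqrt{t_j}}{P_{j^*}/\sqrt{t_{j^*}}}\le1.$$
Since $P(0<sz\le t)\le g(0)t/s$, Minkowski's inequality gives, for $s\le R$,
$$B(s)^{1/2}\le R^{-1}+2\{g(0)/(Rs)\}^{1/2}\le C(Rs)^{-1/2}.$$
On the other hand,
$$A(s)=\frac{2g(0)}{Rs}+\sum_j\frac{d_j+d_j'}s\{g(0)-g(t_j/s)\}.$$
All terms are nonnegative. The first shows that $B\le CA$, so $S\preceq CQ$ and $QS^{-1}Q\succeq Q/C$. The inequality $g(0)-g(u)\ge c\min(u^2,1)$ gives $s^2A(s)\ge cR^{-1/2}\Gamma(s)$, which proves the lemma. ∎

**The case $L<p$.** We show that (7) gives $\Gamma(s)\ge1/(4M)$ on $[1,R]$.

If $s\ge s_L$, then $sR^{-1/2}\ge1/M$. Otherwise, $4^{j-1}s_{j-1}\le s\le4^js_j$ for some $1\le j\le L$. By (6),
$$\frac{w_js}{t_j^{1/2}}\ge\frac{2^{-j}4^{j-1}s_{j-1}}{2^jMs_{j-1}}=\frac1{4M},\qquad \frac{w_jt_j^{3/2}}s\ge\frac{2^{-j}8^js_j/M}{4^js_j}=\frac1M.$$
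Lemma 1 now gives
$$\operatorname{eff}(\psi)\ge cR^{-1/2}/M=cR^{-3^L/(2\cdot3^L-1)}.$$
This argument works in every dimension. Taking $L=0$ also proves the lower bound in Theorem 3(i).

**The case $L\ge p$.** We must select $p$ widths that serve all contrasts. The next lemma starts from the classical maximal-determinant basis of Auerbach, also known as a barycentric spanner (Awerbuch and Kleinberg 2008). An extra step removes the dimension from the constant.

**Lemma 2** *Let $\Lambda_0,\Lambda_1,\dots$ be positive semidefinite $p\times p$ matrices, finitely many of them nonzero, with nonsingular sum. There is a set $T$ of at most $p$ indices such that*
$$\sum_l\Lambda_l\preceq4\sum_{l\in T}8^l\Lambda_l.$$

*Proof* Let $Z_l=\{2^l\Lambda_l^{1/2}a:\|a\|\le1\}$ and
$$q_l(v)=\max_{\zeta\in Z_l}|v^T\zeta|=2^l(v^T\Lambda_lv)^{1/2}.$$
Choose $\zeta_1,\dots,\zeta_p\in\bigcup_lZ_l$ to maximize the absolute determinant, with $\zeta_i\in Z_{l_i}$. By Cramer's rule, every element of $\bigcup_lZ_l$ is a combination of the $\zeta_i$ with coefficients in $[-1,1]$.

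Let $T_0=\{l_1,\dots,l_p\}$ and $k=p-|T_0|+1$. No index occurs more than $k$ times among the $l_i$. Hence $q_l\le k\sum_{j\in T_0}q_j$ for every $l$.

Set $T=T_0\cup\{0,\dots,k-2\}$, so that $|T|\le p$. Fix $v$ and put $D=\sum_{j\in T}8^jv^T\Lambda_jv$. The Cauchy–Schwarz inequality gives $\{\sum_{j\in T_0}q_j(v)\}^2\le2D$. Therefore
$$\sum_lv^T\Lambda_lv\le D+2k^2D\sum_{l\ge k-1}4^{-l}=D+\tfrac83k^24^{1-k}D\le4D.\qquad∎$$

Apply Lemma 2 to
$$\Lambda_l=E\big[xx^T\sigma^{-2}I\{256^l\le\sigma<256^{l+1}\}\big].$$
For each $l\in T$, use the width $t=256^l$ with $w=2^{-l-1}$. If $256^l\le s<256^{l+1}$, then $w\rho(s,t)\ge8^l/512$. Lemmas 1 and 2 yield
$$QS^{-1}Q\succeq cR^{-1/2}\sum_{l\in T}8^l\Lambda_l\succeq cR^{-1/2}J.$$
S2 uses at most $p+2$ knots here, and S1 at most $2p+1$. This proves the lower bounds in Theorems 1 and 2. ∎

### A.3 Upper bounds on the efficiency

Index the coordinate vectors as $e_0,\dots,e_{p-1}$. Choose $s_j\in[1,R]$ and $\pi_j\in(0,1/2]$ for each coordinate. We use two designs.

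- *Design I.* The vector $x$ takes the values $\pm e_j$ with probabilities proportional to $\pi_j$, and the values $\pm2e_j$ with probabilities proportional to $(1-\pi_j)/4$. Set $\sigma(\pm e_j)=s_j$ and $\sigma(\pm2e_j)=R$.
- *Design II.* With probability $1/2$, draw $x$ from Design I. Otherwise take $x=0$, with $\sigma(0)=2$.

Both satisfy (C2) and (C3). In each there is a number $a>0$ such that, for every function $\varphi$,
$$E\{xx^T\varphi(\sigma)\}=a\operatorname{diag}\{\pi_j\varphi(s_j)+(1-\pi_j)\varphi(R)\}.$$
Fix a coordinate and drop its index. Write
$$\bar f=\pi g_s+(1-\pi)g_R,\qquad \bar A=\pi A(s)+(1-\pi)A(R),\qquad \bar B=\int\psi^2\bar f.$$
Since $Q$, $S$ and $J$ are diagonal,
$$\operatorname{eff}(\psi)\le\frac{s^2\bar A^2}{I_g\pi\bar B}.\tag{8}$$
We also have
$$\int_{-R}^R\psi^2\le CR\bar B,\qquad (1-\pi)|A(R)|\le C\bar B^{1/2}/R.\tag{9}$$
The first inequality holds because $\bar f\ge g(1)/(2R)$ on $[-R,R]$. The second is the Cauchy–Schwarz inequality.

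**Lemma 3** *Let $M,s\ge1$, $t=(Ms)^2\le R$ and $\pi=Ms^2R^{-3/2}/2$. Put $\kappa=(R\bar B/t)^{1/2}$. If*
$$\int_{|u|\le t/2}|\psi g_s'|\le C\kappa/s,\tag{10}$$
*then $\operatorname{eff}(\psi)\le C'R^{-1/2}/M$, where $C'$ depends only on $g$ and $C$.*

*Proof* Note that $\pi\le1/2$. By (C1), for $r>0$,
$$\int_{|u|>r}\frac{g_s'^2}{g_s}=s^{-2}\int_{|v|>r/s}\frac{g'^2}g\le\frac C{r^2}.$$
Take $r=t/2$, and use $g_s\le g(0)/s$, (9) and $t\ge s$. This gives
$$\int_{t/2<|u|\le R}|\psi g_s'|\le C(R\bar B)^{1/2}(st^2)^{-1/2}\le C\kappa/s.$$
Taking $r=R$ and using $\pi B(s)\le\bar B$ gives
$$\pi\int_{|u|>R}|\psi g_s'|\le C\bar B^{1/2}/R.$$
Finally, $\pi\kappa/s=\bar B^{1/2}/(2R)$. Together with (9) and (10), these bounds show that $|\bar A|\le C\bar B^{1/2}/R$. Substitution in (8) proves the lemma. ∎

By (9), the following fact holds in the setting of Lemma 3.

(∗) If $|\psi|\ge d$ on a subinterval of $[-t,t]$ of length at least $t/2$, then $d\le C\kappa$.

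Since $\int|g_s'|=2g(0)/s$, any set on which $|\psi|\le C\kappa$ contributes at most $C\kappa/s$ to (10).

**Theorems 1 and 2 for $L\ge p$.** Use Design I with $M=s=t=1$ in every coordinate. By (9) and the Cauchy–Schwarz inequality, (10) holds for every score. Hence $\operatorname{eff}(\psi)\le CR^{-1/2}$.

**Theorems 1 and 2 for $L<p$.** Use Design II. For $j=0,\dots,L$, take $s_j$ from (6) and $\pi_j=Ms_j^2R^{-3/2}/2$. Any remaining coordinates copy coordinate 0. Lemma 3 applies to coordinate $j$ with $t=u_{j+1}$, so it suffices to verify (10) for one $j$.

Consider the disjoint windows
$$\mathcal W_0=\{|u|<u_1\},\qquad \mathcal W_j=\{u_j\le|u|<u_{j+1}\},\quad1\le j\le L.$$
Suppose that each of $\mathcal W_1,\dots,\mathcal W_L$ contains a knot. For a symmetric composite, each then contains at least two. Under the definition of $L$ in either theorem, at most two knots remain. The following three cases are therefore exhaustive.

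*Case 1: some $\mathcal W_j$ with $j\ge1$ contains no knot.* Use coordinate $j$. From $|g_s'(u)|\le C|u|/s^3$, (9) and $s=Mu_j^{3/2}$,
$$\int_{|u|\le u_j}|\psi g_s'|\le C(R\bar B)^{1/2}\frac{u_j^{3/2}}{s^3}=C\frac{(R\bar B)^{1/2}}{Ms^2}=\frac{C\kappa}s.$$
If $u_j<|u|\le t/2$, then $\psi$ is constant between $u$ and $t\operatorname{sgn}(u)$. By (∗), $|\psi(u)|\le C\kappa$. This proves (10).

*Case 2: $\mathcal W_0$ contains at most one knot.* Use coordinate 0, so that $s=1$ and $t=u_1$. Apart from the knot, every $u\in[-t/2,t/2]$ lies in an interval of constancy extending to $-t$ or to $t$. By (∗), $|\psi(u)|\le C\kappa$, and (10) follows.

*Case 3: $\mathcal W_0$ contains exactly two knots, and all knots lie in $(-R,R)$.* Use coordinate 0 again. Let $\mathcal I$ be the part of $[-t/2,t/2]$ between the two knots. Then $\psi$ is constant on $\mathcal I$. We bound $\int|\psi|f$ on three other regions.

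- On $[-t/2,t/2]\setminus\mathcal I$, we have $|\psi|\le C\kappa$, as in Case 2.
- The density $f$ is even and unimodal, so $f(u)\le1/(2|u|)$. By (9),
$$\int_{t/2<|u|\le R}|\psi|f\le C(R\bar B)^{1/2}t^{-1/2}=C\kappa.$$
- On each half-line outside $[-R,R]$, the score is constant. Each half-line has $\bar f$-mass at least $P(z>1)/2$. Hence $|\psi|\le C\bar B^{1/2}\le C\kappa$ there.

Since $\int\psi f=0$ and $\psi$ is constant on $\mathcal I$, it follows that
$$\int_{\mathcal I}|\psi|f=\Big|\int_{\mathbb R\setminus\mathcal I}\psi f\Big|\le C\kappa.$$
The atom at $x=0$ gives $f\ge g_2/2$, so (C1) implies $|g'|\le Cf$. Thus $\int_{\mathcal I}|\psi g'|\le C\kappa$. Together with the first of the three bounds, this proves (10).

In all cases,
$$\operatorname{eff}(\psi)\le CR^{-1/2}/M=CR^{-\gamma(L,p)}.$$
This completes the proofs of Theorems 1 and 2. ∎

**Proof of Remark 3.** Stack the $K$ moment functions $x(I\{\epsilon>b_k\}+\tau_k-1)$. The inverse sandwich covariance for any matrix weights is at most that of the optimal generalized method of moments (Hansen 1982).

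In Designs I and II, the moment functions for different coordinates have disjoint supports, and their derivatives involve only their own coefficients. The optimal inverse covariance is therefore diagonal, with $j$th entry $a\sup_\omega\bar A^2/\bar B$. The coordinate selected above depends on the knots alone, and its bound holds for every $\omega$. ∎

**Proof of Theorem 3.** The lower bound in (i) was proved in Sect. A.2. For the upper bound, use Design I with $s=1$, $M=R^{1/2}$ and $t=R$ in Lemma 3.

Nonnegative weights make $\psi$ nondecreasing. For $|u|\le R/2$, we therefore have $|\psi|\ge|\psi(u)|$ throughout $[R/2,R]$ or throughout $[-R,-R/2]$. By (∗), $|\psi(u)|\le C\kappa$. Hence (10) holds and $\operatorname{eff}(\psi)\le C/R$.

For (ii), use Design I with $s=1$ and $\pi=\sqrt\Delta/(2R)$ in every coordinate. Then $f\le4\bar f$. Each of the $K+1$ intervals determined by the knots has $f$-mass at least $\Delta$, so
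$$\Delta\|\psi\|_\infty^2\le4\bar B.$$
By (9),
$$|\bar A|\le2g(0)\pi\|\psi\|_\infty+C\bar B^{1/2}/R\le C\bar B^{1/2}/R.$$
Now (8) gives $\operatorname{eff}(\psi)\le C/(\pi R^2)\le C/(R\sqrt\Delta)$. ∎
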